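# The Exponential Cost of Depth in Quantized Hierarchical Federated Learning, and the Value of a Shared Seed

Claude

*Autonomous unpublished manuscript*

**Abstract**—The known convergence bound for multi-layer hierarchical federated learning (FL) multiplies the gradient noise by $\prod_n(1+q_n)$, one factor per quantized layer. We ask whether any unbiased aggregation method with the same link rates and independently randomized links can avoid this product. We prove that none can. On every balanced hierarchy, including the binary tree, and in every model dimension, the best variance inflation is $\exp(\Theta(\sum_n4^{-R_n}))$, where $R_n\ge1$ is the number of bits per coordinate at layer $n$. For wide hierarchies and large models, it converges to the product of the single-link optima. The converse allows arbitrary vector quantizers and nonlinear processing, both of which may differ from node to node. We also determine the value of randomness known to the whole network: in the exponent, each shared bit is worth a doubling of every link rate. At a fixed rate and depth $N$, two shared bits separate an inflation of $e^{\Omega(\sqrt N)}$ from one of $O(\log N)$.

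**Index Terms**—Federated learning, hierarchical systems, quantization, lower bounds, shared randomness

## I. Introduction

Azimi-Abarghouyi and Fischione [1] extended quantized hierarchical FL from two aggregation layers to any number $N$. In their algorithm, QMLHFL, each server averages the updates of its children and quantizes the result again. The quantizer of layer $n$ is unbiased with relative variance $q_n$. Their convergence bound ends with the term
$$
L\mu\,\frac{\sigma^2}{N_{\rm tot}}\prod_{n=1}^N(1+q_n),\tag{1}
$$
where $L$ is the smoothness constant, $\mu$ the learning rate, $\sigma^2$ the gradient variance, and $N_{\rm tot}$ the number of devices. Their Remark 9 notes that this term grows exponentially with depth.

We study whether the product belongs to QMLHFL or to the network, and how much coordination is needed to escape it.

### A. Why a New Lower Bound Is Necessary

An unbiased quantizer using $R$ bits per coordinate has $q\ge1/(4^R-1)$ [5]. For three reasons, this bound cannot simply be multiplied along the hierarchy.

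- **Servers do not see worst-case inputs.** They see quantized messages. Sparse messages, or points of a common lattice, can be added over several layers with no loss.
- **Servers can favor some coordinates.** They can protect these at the expense of others, and different subtrees can choose differently.
- **Models are much larger than fan-ins.** One cannot assume that a sum of a few messages in a very high dimension is nearly Gaussian.

In fact, Section III shows that the product bound is false once the nodes share a single random bit.

### B. Related Works

Upper bounds for nested quantization appear in [2] for two layers and in [1] for many, using quantizers such as QSGD [3]. Repeated compression is also a practical obstacle in multi-hop all-reduce [4]. The lower bounds for unbiased compression and distributed mean estimation in [5]–[7] do not grow with the depth of the network.

Two converses are closest to ours. Yang, Grover and Kar [8] proved that mean-square distortion accumulates along a tree, an identity that we use. Their rate bound has correction terms that require data at every relay, and it becomes tight as the distortion vanishes. Here the relays hold no data and the distortion is large.

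Jain, Koehler, Liu and Mossel [9] proved that message passing with a fixed alphabet misses the reconstruction threshold on trees. We borrow their strategy: follow a conditional mean, show that summation makes it nearly Gaussian, and charge each quantization a loss. Their conditional mean is a scalar, controlled by its fourth moment, and they assume one rule per level. We treat vectors of any dimension and arbitrary rules.

The Wasserstein central limit theorem for bounded vectors in [10] needs a number of summands that grows with the dimension. The dimension-free theorem in [11] needs a Poincaré inequality, which discrete messages do not satisfy. We prove the approximation that we need, using conditional expectations of scores in the spirit of [12].

Our protocol combines two known devices: a common coordinate mask, used for all-reduce in [13], and dithered lattice quantization [15], [16]. Trade-offs between shared bits and transmitted bits are known for distribution testing on a star network [14].

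### C. Contributions

*Converse on Every Balanced Hierarchy:* We prove a lower bound that is exponential in $\sum_n4^{-R_n}$, for arbitrary layer-specific rates and with no dependence on the dimension. It is tight up to a constant in the exponent.

*Exact Product:* For wide hierarchies, we show that the single-link optima multiply exactly. The term (1) is then optimal within a factor of two.

*Value of Shared Randomness:* We show that $k$ shared bits replace $R_n$ by $2^kR_n$ in both the lower and the upper bound. This locates the useful seed length within two bits.

## II. System Model

**Table I: Key Notation**

| Notation | Description |
|---|---|
| $N,\ N_{\rm tot},\ d$ | Depth, number of devices, model dimension |
| $\mathcal V_n,\ R_n$ | Nodes of tier $n$ and their rate in bits per coordinate |
| $m_v,\ \theta$ | Number of devices under node $v$; balance parameter |
| $M_v,\ \omega_v$ | Message and link seed of node $v$ |
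| $k,\ K=2^k$ | Length of the global seed; number of its values |
| $\Gamma_k$ | Optimal variance inflation |

### A. Multi-Layer Setup

The network is a rooted tree. Tier $1$ holds the devices, tiers $2,\dots,N$ hold the edge servers, and the cloud is tier $N+1$. Every node other than the cloud has its parent in the next tier. Thus tier $n$ applies the $n$-th quantizer of [1].

Fix $\theta\in(0,1)$. We assume that the hierarchy is *$\theta$-balanced*: $m_c\le\theta m_v$ for every child $c$ of every edge server $v$. A regular $b$-ary tree has $\theta=1/b$. Some such condition is needed, since a server with one child can forward its message without loss.

### B. Aggregation Problem

Device $i$ holds $x_i\in\mathbb R^d$. Each node $v$ shares a *link seed* $\omega_v$ with its parent. This seed has an arbitrary distribution and includes any private randomness of $v$. All nodes also know a *global seed* $\psi$, uniform on $\{0,1\}^k$. The seeds are independent of one another and of the inputs.

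Write $O_v=(M_v,\omega_v)$. A *protocol* makes one upward pass:
$$
M_i=f_i(x_i,\omega_i,\psi),\qquad M_v=f_v\big((O_c)_{c\text{ child of }v},\omega_v,\psi\big),\qquad \hat S=f\big((O_v)_{v\in\mathcal V_N},\psi\big).
$$
The maps are arbitrary measurable functions, and the messages take countably many values.

**Assumption 1 (Unbiasedness):** $\mathbb E\hat S=\sum_ix_i$ for all deterministic inputs.

**Assumption 2 (Rates):** When the inputs are independent vectors $X_i\sim\mathcal N(0,I)$, we have $H(M_v\mid\omega_v,\psi)\le R_nd$ bits for every $v\in\mathcal V_n$.

Assumption 2 covers both fixed-length and prefix codes. On these Gaussian inputs, the *variance inflation* is
$$
\Gamma=\frac{\mathbb E\|\hat S\|^2}{N_{\rm tot}\,d}\ge1 .
$$
Let $\Gamma_k$ be its infimum over all protocols that satisfy both assumptions.

The nested aggregation of QMLHFL, with independent quantizers and one iteration per layer, is an unbiased protocol with $k=0$ and $\Gamma\le\prod_n(1+q_n)$. The case $k=0$ also permits dithers, rotations and codebooks shared across each link.

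## III. Aggregation with a Shared Seed

### A. Algorithm

Split the coordinates into $K=2^k$ groups whose sizes differ by at most one. Groups may be empty.

> **Algorithm 1**
> 1. The global seed selects one group.
> 2. Each device keeps only the coordinates in this group, and each server adds the vectors decoded from its children.
> 3. Each node of tier $n$ quantizes its vector at $KR_n$ bits per kept coordinate.
> 4. The cloud adds the decoded vectors, multiplies by $K$, and sets the other coordinates to zero.

### B. Quantization

We use subtractively dithered lattice quantization, with the dither as the link seed. We need two facts [15], [16].

- The output is $x+U$, where $U$ is uniform on the Voronoi cell and independent of $x$. The entropy of the index given the dither is $h(x+U)$ minus the logarithm of the cell volume.
- In dimension $m$ there is a lattice whose normalized second moment $G_m$ satisfies $2\pi eG_m\le\pi e/6$, and $2\pi eG_m\to1$ as $m\to\infty$.

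Let $\zeta$ be the largest value of $2\pi eG_m$ over the nonzero group sizes. Then $\zeta<1.43$, and $\zeta\to1$ as $d\to\infty$ with $k$ fixed.

**Proposition 1.** *If $\zeta4^{-KR_n}<1$ for all $n$, then*
$$
\Gamma_k\le K\prod_{n=1}^N\big(1-\zeta4^{-KR_n}\big)^{-1}.\tag{2}
$$
*In particular, if all $R_n\ge1$, then $\Gamma_k\le K\exp\big(3\sum_n4^{-KR_n}\big)$.*

*Proof.* The protocol is unbiased. At tier $n$, scale the lattice so that the second moment of $U$ is $q_n$ times that of the node's input. The Gaussian maximum-entropy bound gives at most $\frac12\log_2(\zeta(1+1/q_n))$ bits per kept coordinate. This equals $KR_n$ when $1+q_n=(1-\zeta4^{-KR_n})^{-1}$. Averaging over the global seed gives Assumption 2.

Second moments add over children, gain a factor $1+q_n$ at tier $n$, and gain a factor $K^2/K$ from the mask. This proves (2). The last claim follows from $-\ln(1-y)\le y/(1-y)$. ∎

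## IV. Converse Analysis

The next theorem is our main result.

**Theorem 1.** *For each $\theta\in(0,1)$ there is $c_\theta>0$ with the following property. For every $\theta$-balanced hierarchy, every dimension $d$, all rates $R_1,\dots,R_N>0$, and every $k\ge0$,*
$$
\Gamma_k\ge\exp\Big(c_\theta\sum_{n=1}^N4^{-2^kR_n}\Big).\tag{3}
$$
*Moreover,*
$$
\Gamma_k\ge\prod_{n=1}^N\Big(1-4^{-2^kR_n}+21\,\theta^{1/24}\Big)^{-1}.\tag{4}
$$

*Proof.* See the Appendix.

**Remark 1.** On a binary tree with a fixed rate $R\ge1$, (2) and (3) give $\Gamma_0=N_{\rm tot}^{\Theta(4^{-R})}$. Averaging over $N_{\rm tot}$ devices therefore reduces the variance by only $N_{\rm tot}^{1-\Theta(4^{-R})}$.

**Remark 2.** The constants are far from sharp, and (4) is useful only as an asymptotic statement. The theorem determines growth laws. It does not give useful numerical bounds for small networks.

**Remark 3.** Assumption 1 is imposed in each round. Methods that carry a bias from one round to the next, such as error feedback, are outside the theorem.

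Two special cases connect the theorem to [1].

a) Without a global seed, the optimum is governed by the single-link optima $q_n^*=1/(4^{R_n}-1)$.

**Corollary 1.** *If all $R_n\ge1$, then*
$$
\prod_n(1+q_n^*)^{3c_\theta/4}\le\Gamma_0\le\prod_n(1+q_n^*)^3 .
$$
*For fixed $N$ and fixed positive rates, $\Gamma_0\to\prod_n(1+q_n^*)$ as $\theta\to0$ and $d\to\infty$, at any relative speed.*

*Proof.* Use (2)–(4), together with $4^{-R_n}\le\ln(1+q_n^*)\le\frac43 4^{-R_n}$ for $R_n\ge1$. ∎

b) On a quadratic loss, the inflation becomes a bound on learning. Let $F(\mathbf w)=\frac L2\|\mathbf w\|^2$. Each device observes $\nabla F(\mathbf w_t)$ plus independent $\mathcal N(0,\sigma^2I/d)$ noise, and the cloud sets $\mathbf w_{t+1}=\mathbf w_t-\mu_t\hat S_t/N_{\rm tot}$.

The protocol of round $t$ may depend on the entire past. Conditionally on the past, we require it to be unbiased, to use $k$ fresh shared bits, and to meet the rates on that round's gradients.

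**Corollary 2.** *Let $y_t=\mathbb E\|\nabla F(\mathbf w_t)\|^2$, with $y_0>0$. For a constant learning rate $\mu\in(0,2/L)$,*
$$
\liminf_{t\to\infty}y_t\ge\frac{L\mu}{2}\,\frac{\sigma^2}{N_{\rm tot}}\,\Gamma_k .
$$
*For every deterministic schedule of learning rates, $1/y_T\le1/y_0+TN_{\rm tot}/(\sigma^2\Gamma_k)$.*

*Proof.* Shifting and rescaling the inputs preserves unbiasedness. Hence $\hat S_t/N_{\rm tot}$ has conditional variance at least $V=\sigma^2\Gamma_k/N_{\rm tot}$, and
$$
y_{t+1}\ge(1-L\mu_t)^2y_t+L^2\mu_t^2V .
$$
For constant $\mu$, the fixed point is $L\mu V/(2-L\mu)\ge L\mu V/2$. Minimizing over $\mu_t$ instead gives $1/y_{t+1}\le1/y_t+1/V$. ∎

For $k=0$ and wide hierarchies, the first bound is half of (1) with $q_n=q_n^*$. The second shows that lowering the learning rate only converts the penalty into additional rounds.

## V. Seed Length Optimization

Let every rate equal $R\ge1$. Theorem 1 and Proposition 1 give
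$$
c_\theta N4^{-2^kR}\le\ln\Gamma_k\le3N4^{-2^kR}+k\ln2 .\tag{5}
$$
In the exponent, one more shared bit thus acts as a doubling of all rates. The resulting transition is abrupt.

**Corollary 3.** *Let $k^*=\lceil\log_2(\log_2N/(2R))\rceil$, and suppose that $k^*\ge2$. Then*
$$
\Gamma_{k^*}\le\frac{e^3\log_2N}{R},\qquad\Gamma_{k^*-2}\ge e^{c_\theta\sqrt N}.
$$

*Proof.* We have $\frac12\log_2N\le2^{k^*}R<\log_2N$. Substitute into (5). ∎

The cloud can append these $k^*$ bits to the model that it already broadcasts.

## VI. Conclusions

With independent link randomness, the product in the QMLHFL bound is a limit on all unbiased one-pass aggregation. A global seed of $k$ bits acts on the exponent as a $2^k$-fold increase in bandwidth, and about $\log_2\log_2N$ shared bits remove the exponential growth. The exact constant in the exponent at bounded fan-in remains open.

## Appendix: Proof of Theorem 1

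Logarithms are natural, $h$ is differential entropy, and $Z$ denotes an independent standard Gaussian vector.

The proof builds a linear statistic of the inputs about which the cloud knows little. Unbiasedness forces $\hat S$ to correlate with this statistic, which makes $\hat S$ large. Parts B and C supply the analytic tools, Part D constructs the statistic, and Parts E and F conclude.

### A. Reduction to $k=0$

Given a protocol with a global seed, run it for all $K$ seed values in parallel. Each node sends the tuple of its $K$ messages, and the cloud averages the $K$ outputs. The result is unbiased and uses no global seed. Its inflation is no larger, by Jensen's inequality. Each tuple has entropy, given $\omega_v$, at most $K\,H(M_v\mid\omega_v,\psi)\le KR_nd$ bits.

It therefore suffices to treat $k=0$. Fix a protocol with Gaussian inputs and $\Gamma<\infty$, and put $\rho_n=4^{-R_n}$.

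It is convenient to add a tier $0$, in which each device $i$ has one child $u$ with $m_u=1$ and $O_u=X_i$. We write $u\preceq v$ if $u$ is $v$ or a descendant of $v$. We repeatedly use the independence of disjoint subtrees.

### B. Loss on Gaussian Inputs

**Lemma 1.** *If $V,E$ are square-integrable and $\mathbb E[E\mid V]=0$, then for every $s>0$,*
$$
h(V+E+\sqrt sZ)\le h(V+\sqrt sZ)+\frac{\mathbb E\|E\|^2}{2s}.
$$

*Proof.* Let $e^{-\Phi}$ be the density of $Y=V+\sqrt sZ$. The function $\|y\|^2/(2s)-\Phi(y)$ is a log-Laplace transform plus a constant, so it is convex. By Gibbs' inequality,
$$
h(Y+E)\le\mathbb E\Phi(Y+E)\le h(Y)+\mathbb E\langle\nabla\Phi(Y),E\rangle+\frac{\mathbb E\|E\|^2}{2s}.
$$
The vector $\nabla\Phi(Y)=\mathbb E[Z\mid Y]/\sqrt s$ is square-integrable, and $\mathbb E[E\mid Y]=0$. So the middle term vanishes. ∎

**Lemma 2.** *Let $0\le p<n'\le N$ and $r\in\mathcal V_{n'}$. For the nodes $u\preceq r$ in tier $p$, let $G_u\sim\mathcal N(0,m_uI)$. Suppose that the pairs $(G_u,O_u)$ are independent of one another and of the seeds in higher tiers. If $p=0$, take $G_u=O_u$. Put $G_r=\sum_uG_u$ and*
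$$
\eta=1-\frac{\mathbb E\|\mathbb E[G_r\mid O_r]\|^2}{m_rd}.
$$
*If $\eta<1$, then*
$$
\eta\ge\frac{(1-\theta)(1-\eta)}{e}\sum_{n=p+1}^{n'}\rho_n^{1/(1-\eta)}.\tag{6}
$$

*Proof.* For $v\preceq r$ in tier $p$ or above, let $G_v$ be the sum of the $G_u$ under $v$, and let $Y_v=\mathbb E[G_v\mid O_v]$. Let $\tilde Y_v=G_v$ in tier $p$, and let $\tilde Y_v=\sum_{c\text{ child of }v}Y_c$ in higher tiers. Then $Y_v=\mathbb E[\tilde Y_v\mid O_v]$.

Put $\Delta_v=\mathbb E\|\tilde Y_v-Y_v\|^2/d$. Orthogonality gives the accumulation identity of [8]:
$$
\sum_{u\preceq v}\Delta_u=m_v-\mathbb E\|Y_v\|^2/d .\tag{7}
$$
Here and below, sums are restricted to tiers $p$ and above.

*Step 1: undoing the quantizations.* Using fresh randomness, write each $G_u$ in tier $p$ as a sum of $m_u$ independent standard Gaussian vectors, one per device. Fix $v$ in a tier $n>p$ and fix $s>0$. Arrange the devices under $v$ on a circle so that every subtree occupies an arc.

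Start from the expression $Y_v+\sqrt sZ$, and visit the devices in circular order from some starting point. Before visiting a device, *open* each of its unopened ancestors $u$, from $v$ down to tier $p$. Opening $u$ replaces $Y_u$ by $\tilde Y_u$ in the expression. The final expression is $G_v+\sqrt sZ$.

Let $\nu_u$ be the number of devices visited before $u$ is opened. At that moment, the Gaussian vectors of these devices appear in the expression. They are independent of all its other terms and of the increment $\tilde Y_u-Y_u$. Together with $\sqrt sZ$, they form Gaussian noise of variance $s+\nu_u$. The increment has conditional mean zero given the other terms. By Lemma 1, opening $u$ increases the entropy by at most $d\Delta_u/(2(s+\nu_u))$.

For the first opening, that of $v$, apply Lemma 1 conditionally on $\omega_v$. The vector $\tilde Y_v$ is independent of $\omega_v$, and
$$
h(Y_v+\sqrt sZ\mid\omega_v)\le h(\sqrt sZ)+R_nd\ln2 .
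$$
Summing the increases gives
$$
\ln\Big(1+\frac{m_v}{s}\Big)\le\ln\frac1{\rho_n}+\sum_{u\preceq v}\frac{\Delta_u}{s+\nu_u}.\tag{8}
$$

*Step 2: averaging.* Choose the starting point uniformly. Then $\nu_u=0$ with probability $m_u/m_v$, and $\nu_u$ takes each value $1,\dots,m_v-m_u$ with probability $1/m_v$. With $x=m_v/s$,
$$
\mathbb E\frac1{s+\nu_u}\le\frac{x\,m_u}{m_v^2}+\frac{\ln(1+x)}{m_v}.
$$
Let $\delta_j$ be the sum of $\Delta_u/m_r$ over the nodes $u\preceq r$ in tier $j$. By (7), $\sum_j\delta_j=\eta$. For $u\preceq v$ in tier $j\ge1$ we have $m_u\le\theta^{n-j}m_v$, while $\delta_0=0$ if $p=0$.

Average (8) over the starting point, and then over the nodes $v\preceq r$ in tier $n$ with weights $m_v/m_r$, keeping $x$ fixed. This gives
$$
(1-\eta)\ln(1+x)\le\ln\frac1{\rho_n}+x\sum_{j=p}^n\theta^{n-j}\delta_j .
$$
The choice $x=e\rho_n^{-1/(1-\eta)}$ yields
$$
\sum_{j=p}^n\theta^{n-j}\delta_j\ge\frac{1-\eta}{e}\,\rho_n^{1/(1-\eta)} .
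$$
The left sides sum over $n$ to at most $\eta/(1-\theta)$. ∎

### C. Gaussian Approximation in Any Dimension

For a centered, square-integrable $Y\in\mathbb R^d$, define
$$
D_Y(t)=\mathrm{KL}(\sqrt tY+Z\,\|\,Z),\qquad \phi_Y(t)=\mathbb E\big\|\mathbb E[Y\mid Y+Z/\sqrt t]\big\|^2,\qquad\kappa(Y)=\sup_{t>0}\frac{4D_Y(t)}{t^2d}.
$$
The I-MMSE identity [17] states that the derivative of $I(Y;\sqrt tY+Z)$ is $\frac12(\mathbb E\|Y\|^2-\phi_Y(t))$. Hence
$$
D_Y(t)=\frac t2\mathbb E\|Y\|^2-I(Y;\sqrt tY+Z)=\frac12\int_0^t\phi_Y .\tag{9}
$$
We use three properties of $\kappa$.

- **(P1)** We have $\phi_Y(t)\le2\kappa(Y)td$, since $\phi_Y$ is nondecreasing and so $t\phi_Y(t)\le2D_Y(2t)$. Conversely, if $\phi_Y(t)\le atd$ for all $t$, then $\kappa(Y)\le a$. In particular, $\kappa(Z)\le1$.
- **(P2)** We have $\kappa(\mathbb E[Y\mid\mathcal F])\le\kappa(Y)$ for any $\sigma$-field $\mathcal F$, by Lemma 1 and (9).
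- **(P3)** We have $\kappa(HY)\le\|H\|^4\kappa(Y)$ for any $d\times d$ matrix $H$. For $\|H\|\le1$, this is data processing under the channel $y\mapsto Hy+(I-HH^\top)^{1/2}Z'$. The general case follows by scaling.

Thus quantization cannot increase $\kappa$. The next lemma shows that summation contracts it. Here $W_2$ is the quadratic Wasserstein distance.

**Lemma 3.** *Let $S=\sum_iV_i$ be a finite sum of independent centered vectors with $\operatorname{Cov}S\preceq I$. Suppose that $\kappa(V_i)\le\kappa_0\pi_i^2$, where $\sum_i\pi_i=1$ and $0\le\pi_i\le\varepsilon<1$. Then*
$$
\kappa(S)\le1+4\kappa_0\sqrt\varepsilon ,
$$
*and there is a matrix $0\preceq\Sigma\preceq I$ such that*
$$
W_2\big(S,\mathcal N(0,\Sigma)\big)\le\big(2+\sqrt{8\kappa_0}\big)\,\varepsilon^{1/12}\sqrt d .
$$

*Proof.* Fix $t>0$ and put $t'=t/\sqrt\varepsilon$. Take $\xi'\sim\mathcal N(0,I/t')$ and $\xi\sim\mathcal N(0,I/t)$, independent of the $V_i$, with $\xi-\xi'$ independent of $\xi'$. Set
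$$
X=S+\xi,\qquad J_i=\mathbb E[V_i\mid V_i+\xi'].
$$
The vector $X$ equals $V_i+\xi'$ plus a term independent of $(V_i,\xi')$. Therefore
$$
\mathbb E[S\mid X]=\mathbb E\Big[\sum_iJ_i\,\Big|\,X\Big].
$$
By (P1), $\mathbb E\|J_i\|^2\le2\kappa_0\pi_i^2t'd$.

Write $\sum_iJ_i=\bar J+E_1$, where $\bar J=\sum_i\mathbb E[J_i\mid\xi']$. The $J_i$ are conditionally independent given $\xi'$. This and the triangle inequality give, respectively,
$$
\mathbb E\|E_1\|^2\le2\kappa_0\varepsilon t'd,\qquad\mathbb E\|\bar J\|^2\le2\kappa_0t'd .
$$
Expand $\bar J$ in Hermite polynomials of $\xi'$. Its mean is zero, and its linear part is $t'\Sigma\xi'$, where
$$
\Sigma=\sum_i\mathbb E[J_i\xi'^\top]=\sum_i(\operatorname{Cov}V_i-\operatorname{Cov}J_i).
$$
The second equality follows by writing $\xi'=(V_i+\xi')-V_i$. It shows that $0\preceq\Sigma\preceq I$.

Conditioning on $\xi$ multiplies the norm of the degree-$j$ component by $(t/t')^{j/2}$. Hence
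$$
\mathbb E[\bar J\mid\xi]=t\Sigma\xi+E_2,\qquad\mathbb E\|E_2\|^2\le\varepsilon\,\mathbb E\|\bar J\|^2,
$$
where $E_2$ contains only degrees two and higher. Since $S$ is independent of $(\xi,\xi')$, we obtain
$$
\mathbb E[S\mid X]=\mathbb E[t\Sigma\xi+E_1+E_2\mid X].\tag{10}
$$
The three terms inside the last expectation are orthogonal, and $\mathbb E\|E_1+E_2\|^2\le4\kappa_0\sqrt\varepsilon\,td$. So $\phi_S(t)\le(1+4\kappa_0\sqrt\varepsilon)td$ for every $t$, and (P1) gives the first claim.

For the second claim, put $C=\Sigma+I/t$ and $Q=\mathbb E[E_1+E_2\mid X]$. Since $\mathbb E[S\mid X]=X-\mathbb E[\xi\mid X]$, equation (10) reads
$$
tC\,\mathbb E[\xi\mid X]=X-Q .
$$
The score of $X$ is $-t\,\mathbb E[\xi\mid X]=-C^{-1}(X-Q)$. Hence the Fisher information of $C^{-1/2}X$ relative to $\mathcal N(0,I)$ is $\mathbb E\|C^{-1/2}Q\|^2\le t\,\mathbb E\|Q\|^2$.

Relative to $\mathcal N(0,I)$, Talagrand's inequality [19] gives $W_2^2\le2\,\mathrm{KL}$. The logarithmic Sobolev inequality [18] bounds $2\,\mathrm{KL}$ by the relative Fisher information. Since $\|C\|\le1+1/t$,
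$$
W_2^2\big(X,\mathcal N(0,C)\big)\le(1+t)\,4\kappa_0\sqrt\varepsilon\,td .
$$
For $t=\varepsilon^{-1/6}$, this is at most $8\kappa_0\varepsilon^{1/6}d$. Removing the noise from $X$ and from $\mathcal N(0,C)$ costs at most $\sqrt{d/t}$ each in $W_2$. ∎

### D. The Test Statistic

Fix $\gamma\in(0,1]$. A *certificate at tier $n$* is a family of $d\times d$ matrices $A_i$, one per device, with the following properties. For $v\in\mathcal V_n$, put
$$
T_v=\sum_{i\text{ under }v}A_iX_i,\qquad Y_v=\mathbb E[T_v\mid O_v],\qquad B_v=\frac1{m_v}\sum_{i\text{ under }v}A_i .
$$
We require that $B_v$ be symmetric positive definite and that
$$
\operatorname{Cov}Y_v\preceq m_vI,\qquad\kappa(Y_v)\le8m_v^2/\gamma^2 .
$$
The *value* of the certificate is
$$
g=\sum_{v\in\mathcal V_n}\frac{m_v}{N_{\rm tot}}\cdot\frac2d\ln\det B_v .
$$
The *initial certificate*, at tier $0$, has $A_i=I$ and value $0$.

**Lemma 4.** *Every certificate satisfies $\ln\Gamma\ge g$.*

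*Proof.* Unbiasedness gives $\mathbb E\langle\hat S,A_iX_i\rangle=\operatorname{tr}A_i$. By the arithmetic–geometric mean inequality and Jensen's inequality,
$$
\mathbb E\Big\langle\hat S,\sum_vT_v\Big\rangle=\sum_vm_v\operatorname{tr}B_v\ge N_{\rm tot}\,d\,e^{g/2}.
$$
The output $\hat S$ is a function of $(O_v)_{v\in\mathcal V_n}$ and the higher seeds. So the left side equals $\mathbb E\langle\hat S,\sum_vY_v\rangle$, which is at most $\sqrt\Gamma\,N_{\rm tot}d$ by Cauchy–Schwarz. ∎

**Lemma 5.** *Suppose that a certificate at tier $n$ is given and that one of the following holds.*

1. *We have $1\le n<p\le n'\le N$ and $\theta^{n'-n}\le2^{-10}\gamma^4$. Put $\beta=10\,\theta^{(p-n)/12}/\gamma$.*
2. *We have $n=p=0<n'\le N$, and the certificate is the initial one. Put $\beta=0$.*

*Then there are vectors $G_u\sim\mathcal N(0,m_uI)$, $u\in\mathcal V_p$, with the independence properties required in Lemma 2. For each $r\in\mathcal V_{n'}$, their sum $G_r$ is independent of $\omega_r$. Let $\eta_r$ be defined from $G_r$ as in Lemma 2. There is a certificate at tier $n'$ whose value exceeds the given value by at least*
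$$
-\sum_{r\in\mathcal V_{n'}}\frac{m_r}{N_{\rm tot}}\ln\Big(1-\frac{(\eta_r-2\beta)_+}{1+\gamma}\Big).\tag{11}
$$

*Proof.* For a node $u$ in tier $n$ or above, let $U_u$ be the sum of the $Y_v$ over $v\in\mathcal V_n$ with $v\preceq u$. For $r\in\mathcal V_{n'}$, put
$$
Y_r'=\mathbb E\Big[\sum_{v\in\mathcal V_n,\ v\preceq r}T_v\,\Big|\,O_r\Big]=\mathbb E[U_r\mid O_r],\qquad P_r=\frac{\operatorname{Cov}Y'_r}{m_r}\preceq I .
$$

*Control of $\kappa$.* In case 1, apply Lemma 3 to the vectors $Y_v/\sqrt{m_r}$, with $\pi_v=m_v/m_r$, $\varepsilon=\theta^{n'-n}$ and $\kappa_0=8/\gamma^2$. It gives $\kappa(U_r)\le2m_r^2$. In case 2 the same bound holds because $U_r\sim\mathcal N(0,m_rI)$. By (P2), $\kappa(Y_r')\le2m_r^2$.

*Loss of energy.* In case 2, take $G_u=O_u$. In case 1, apply Lemma 3 at each $u\in\mathcal V_p$. Using fresh randomness, draw from $U_u$ a centered Gaussian vector $G_u'$ such that
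$$
\operatorname{Cov}G_u'\preceq m_uI,\qquad\mathbb E\|U_u-G_u'\|^2\le\beta^2m_ud .
$$
Add an independent centered Gaussian vector to obtain $G_u\sim\mathcal N(0,m_uI)$. This construction uses no seed from tier $p$ or above, so the stated independence properties hold.

The added vectors are independent of $O_r$, and the differences $U_u-G'_u$ are independent and centered. Hence $Y_r'$ and $\mathbb E[G_r\mid O_r]$ are within $\beta\sqrt{m_rd}$ of each other in $L^2$. Both have norm at most $\sqrt{m_rd}$. It follows that
$$
1-\frac{\operatorname{tr}P_r}{d}\ge(\eta_r-2\beta)_+ .\tag{12}
$$

*Rescaling.* Let
$$
H_r=(1+\gamma)^{1/2}(P_r+\gamma I)^{-1/2},\qquad\bar B_r=\sum_{v\in\mathcal V_n,\ v\preceq r}\frac{m_v}{m_r}B_v .
$$
Then $H_rP_rH_r\preceq I$ and $\|H_r\|^4\le4/\gamma^2$. By polar decomposition, there is an orthogonal matrix $\Omega_r$ such that $\Omega_rH_r\bar B_r$ is symmetric positive definite.

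Replace $A_i$ by $\Omega_rH_rA_i$ for every device under $r$. The new conditional mean at $r$ is $\Omega_rH_rY_r'$. Its covariance is at most $m_rI$, and by (P3) its $\kappa$ is at most $8m_r^2/\gamma^2$. So we have a certificate at tier $n'$.

Finally, concavity gives
$$
\ln\det\bar B_r\ge\sum_v\frac{m_v}{m_r}\ln\det B_v,\qquad\frac2d\ln\det H_r\ge\ln\frac{1+\gamma}{\operatorname{tr}P_r/d+\gamma}.
$$
Together with (12), these prove (11). ∎

### E. Proof of (4)

If $\theta>2^{-12}$, the right side of (4) is below $1$ and there is nothing to prove. Otherwise take $\gamma=\theta^{1/24}$, so that $\theta\le2^{-10}\gamma^4$.

Apply Lemma 5 one tier at a time, using case 2 first and then case 1 with $p=n'=n+1$. In every step, $\beta\le10\gamma$. Since $G_r$ is independent of $\omega_r$, we have $I(G_r;O_r)\le R_{n'}d$ bits. The Gaussian rate–distortion bound then gives $\eta_r\ge\rho_{n'}$.

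By (11), the value grows by at least $-\ln(1-\rho_{n'}+21\gamma)$ at tier $n'$. Lemma 4 completes the proof. ∎

### F. Proof of (3)

Take $\gamma=1$. Choose $\Lambda\ge2$, depending only on $\theta$, such that
$$
\Lambda(1-\theta)^2\ge480\,(30+4\ln6\Lambda).
$$
Put
$$
c_1=\frac{1-\theta}{30+4\ln6\Lambda},\qquad\ell(W)=\lceil\Lambda/W\rceil .
$$
Using $\theta^y\le1/((1-\theta)y)$, we obtain, for $0<W\le2$,
$$
\theta^{\ell(W)}\le2^{-10},\qquad20\,\theta^{\ell(W)/12}\le c_1W/2 .\tag{13}
$$

We divide the tiers into blocks and gaps. Blocks lose energy, and gaps make the sums nearly Gaussian again. Call $\rho_n$ the *weight* of tier $n$, and give weight zero to tiers beyond $N$.

**Choice of blocks.** Start with $p=0$, and put $W(j)=\sum_{p<n\le j}\rho_n$. Let $n'$ be the first tier above $p$ for which at least one of the following holds:

- $W(n')\ge1$;
- the next $\ell(W(n'))$ tiers have total weight at most $W(n')$.

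Such an $n'\le N$ exists. The tiers $p+1,\dots,n'$ form a block of weight $W=W(n')\le2$, and the next $\ell(W)$ tiers form a gap. Repeat with $p=n'+\ell(W)$ as long as $p<N$.

Under either stopping condition, the gap has weight at most $(\Lambda+1)W$. So the block weights $W_1,W_2,\dots$ satisfy
$$
\sum_iW_i\ge\frac1{\Lambda+2}\sum_{n=1}^N\rho_n .\tag{14}
$$

**Loss in one block.** We show that the quantity $\eta$ of Lemma 2 satisfies $\eta\ge c_1W$.

Let $j$ be the first tier of the block with $W(j)\ge W/2$. The tiers $j,\dots,n'$ have total weight at least $W/2$. Denote their number by $z$.

If $j<n'$, the block did not stop at $j$. Then $W(j+\ell(W(j)))>2W(j)\ge W$, and so $j+\ell(W(j))>n'$. Whether or not $j<n'$, we conclude that $z\le\ell(W/2)\le3\Lambda/W$.

We may assume $\eta\le1/2$, since otherwise $\eta\ge c_1W$ already. Keep only these $z$ tiers in (6). Convexity of $y\mapsto y^{1/(1-\eta)}$ gives
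$$
\eta\ge\frac{1-\theta}{2e}\,z\Big(\frac W{2z}\Big)^{1/(1-\eta)}\ge\frac{(1-\theta)W}{4e}\Big(\frac{W^2}{6\Lambda}\Big)^{2\eta}.
$$
If $2\eta\ln(6\Lambda/W^2)\le1$, this gives $\eta\ge(1-\theta)W/30$. Otherwise,
$$
\eta>\frac1{2\ln(6\Lambda/W^2)}\ge\frac{W}{4\ln6\Lambda+2}.
$$
In both cases, $\eta\ge c_1W$.

**Final bound.** Apply Lemma 5 to the blocks in order. Use case 2 for the first block. For block $i>1$, use case 1 with $n$ equal to the last tier of block $i-1$, so that $p-n=\ell(W_{i-1})$. By (13), the hypothesis of case 1 holds and $2\beta\le c_1W_{i-1}/2$.

Set $W_0=0$. By (11), block $i$ raises the value by at least $\frac12(c_1W_i-c_1W_{i-1}/2)$. Lemma 4 and (14) now give
$$
\ln\Gamma\ge\frac{c_1}4\sum_iW_i\ge\frac{c_1}{4(\Lambda+2)}\sum_{n=1}^N4^{-R_n}.
$$
Together with Part A, this proves (3) with $c_\theta=c_1/(4(\Lambda+2))$. ∎
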